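\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\NP}{{\sf NP}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Balanced Solutions for International Kidney Exchange with Unbounded
Cycle Length: Faster Algorithms and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Balanced Solutions: Faster Algorithms and Lower Bounds}
\institute{}
\maketitle

\begin{abstract}
In each round of an international kidney exchange programme, $n$ countries
select a maximum cycle packing of a directed graph $G=(V,A)$ that is as close
as possible to a target allocation of transplants. For unbounded cycle length,
Benedek et al.\ proved that this problem is \NP-hard and gave a randomized
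$|A|^{O(n)}$-time algorithm. We sharpen both results. If every country has at
most $c$ patient-donor pairs, then the smallest maximum deviation can be
approximated within an additive error of $c-1$ in polynomial time, and for
every $c\geq 2$ it is \NP-hard to do better. For every fixed $n\geq 4$, we give
a randomized algorithm that finds a lexicographically closest solution in
$|V|^{n-1/2+o(1)}$ time, and its deviations alone in $|V|^{n-1+o(1)}$ time.
Under the randomized Strong Exponential Time Hypothesis, neither task can be
done in $O(|V|^{n-1-\varepsilon})$ time. Our algorithm also constructs an exact
red-blue perfect matching of an $m$-vertex bipartite graph in randomized
$m^{\omega+1/2+o(1)}$ time, where $\omega$ is the matrix multiplication
exponent. The previous exponent was $\omega+1$.
\end{abstract}

\section{Introduction}

We study how accurately, and how fast, one can select a balanced solution of a
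{\it partitioned permutation game}. These games were introduced by Benedek,
Bir\'o, Cs\'aji, Johnson, Paulusma and Ye~\cite{BBCJPY}. We first describe the
setting.

\smallskip\noindent
{\bf Kidney Exchange.}
A pool of patient-donor pairs is a loopless directed graph $G=(V,A)$, where an
arc $(u,v)$ means that the donor of $u$ can give a kidney to the patient
of~$v$. A {\it cycle packing} is a set $\C$ of vertex-disjoint directed cycles,
which in this paper may have any length. Its {\it size} is the number of
vertices it covers. A cycle packing of maximum size is an
{\it optimal solution}.

\smallskip\noindent
{\bf International Kidney Exchange.}
Suppose $V$ is partitioned into nonempty sets $V_1,\ldots,V_n$, one for each
country or {\it player} in $N=\{1,\ldots,n\}$. The partitioned permutation game
$(N,v)$ gives each coalition $S\subseteq N$ the maximum size $v(S)$ of a cycle
packing of $G[\bigcup_{p\in S}V_p]$. Its {\it width} is $c=\max_p|V_p|$. An
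{\it allocation} is a vector $x\in\mathbb{R}^N$ whose entries sum to $v(N)$.

\smallskip\noindent
{\bf The Model.}
We are given a rational {\it target allocation} $x$. Let $s_p(\C)$ be the
number of vertices of $V_p$ covered by~$\C$. The {\it deviation vector} $d(\C)$
lists the numbers $|x_p-s_p(\C)|$ from largest to smallest. An optimal solution
is {\it weakly close} to $x$ if it minimizes the first entry $d_1(\C)$ among
optimal solutions, and we write $\OPT$ for this minimum. It is
{\it strongly close} to $x$ if it minimizes $d(\C)$ lexicographically, in which
case it is also weakly close.

\smallskip\noindent
{\it Example 1.}
A {\it flower} consists of directed cycles of equal length that share one
vertex, the {\it hub}, and are otherwise disjoint. An optimal solution uses
exactly one of these cycles. Take a flower with two triangles. Give the hub to
player~3, the rest of the first triangle to player~1 and the rest of the second
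to player~2. Then $s(\C)$ is $(2,0,1)$ or $(0,2,1)$, so $\OPT=1$ for the target
$(1,1,1)$.\qed

\subsection*{Related Work}

If only cycles of length~2 are allowed, a strongly close solution can be found
in polynomial time~\cite{BBKPP}. For unbounded cycle length the following is
known.

\begin{theorem}[\cite{BBCJPY}]\label{t-old}
Finding a weakly or strongly close optimal solution of a partitioned
permutation game is \NP-hard, already for width~$2$. A randomized algorithm
finds one in $|A|^{O(n)}$ time.
\end{theorem}

The algorithm relies on {\sc $q$-Exact Perfect Matching}. Here we are given a
bipartite graph with $m$ vertices in each class, whose edges have colours from
$\{1,\ldots,q\}$, and a vector $k=(k_1,\ldots,k_q)$. We seek a perfect matching
with {\it colour vector} $k$, that is, with exactly $k_p$ edges of each
colour~$p$.

The case $q=2$ is due to Papadimitriou and Yannakakis~\cite{PY}, and Mulmuley,
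Vazirani and Vazirani~\cite{MVV} solved it in randomized polynomial time. A
recent preprint of Du~\cite{Du} announces a deterministic polynomial-time
algorithm. We do not use it, as our concern is the exponent. Let
$\omega\in[2,3]$ be such that $m\times m$ matrices over prime fields can be
multiplied by bilinear algorithms in $m^{\omega+o(1)}$ operations. For two
colours, even in non-bipartite graphs, Sato and Yamaguchi~\cite{SY} decide
existence in $O(m^\omega)$ field operations and construct a matching in
$O(m^{\omega+1})$ field operations. They ask for a faster
construction~\cite[Question~3.1]{SY}.

Applying their method on each line of an evaluation grid gives the best
deviation vector for a fixed number $n$ of players in $|V|^{n-2+\omega+o(1)}$
time, and a solution in $|V|^{n-1+\omega+o(1)}$ time. We know of no better
bounds in the literature.

\subsection*{Our Results}

The hardness proof of Theorem~\ref{t-old} separates $\OPT=0$ from $\OPT\geq1$.
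Our first result gives the exact limit of additive approximation for every
width.

\begin{theorem}\label{t-approx}
For partitioned permutation games of width $c$, an optimal solution $\C$ with
$d_1(\C)\leq\OPT+c-1$ can be found in polynomial time. For every fixed
$c\geq2$, it is \NP-hard to distinguish $\OPT=\frac12$ from $\OPT=c-\frac12$,
even if $x_p=\frac12$ for every player~$p$.
\end{theorem}

Our main result improves the algorithm of Theorem~\ref{t-old}. We count
arithmetic on the entries of $x$ at unit cost.

\begin{theorem}\label{t-alg}
Fix the number $n$ of players. A randomized algorithm with error probability
$O(1/|V|)$ finds a strongly close optimal solution in $|V|^{n-1/2+o(1)}$ time
if $n\geq4$, and in $|V|^{\omega+1/2+o(1)}$ time if $n\in\{2,3\}$. If
$n\geq 4$, it finds the deviation vector of such a solution in
$|V|^{n-1+o(1)}$ time.
\end{theorem}

For $n\geq4$ this lowers the exponent for finding a solution by
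$\omega-\frac12\geq\frac32$, and it needs no fast matrix multiplication. We
obtain it from a result on {\sc $q$-Exact Perfect Matching}
(Theorem~\ref{t-epm}), which for $q=2$ gives a faster construction
than~\cite{SY} on bipartite graphs.

The Strong Exponential Time Hypothesis (SETH) says that for every
$\varepsilon>0$ there is a $k$ such that {\sc $k$-Sat} on $r$ variables cannot
be solved in $O((2-\varepsilon)^r)$ time. We use its version for bounded-error
randomized algorithms.

\begin{theorem}\label{t-seth}
Fix $n\geq3$ and $\varepsilon>0$. Under SETH, no randomized algorithm decides
in $O(|V|^{n-1-\varepsilon})$ time whether $\OPT=0$ in a partitioned
permutation game with $n$ players, even if $|A|=O(|V|)$.
\end{theorem}

So for $n\geq4$, under SETH, the exponent for computing the best deviation
vector is exactly $n-1$. For finding a solution we do not determine the
exponent exactly: it lies between $n-1$ and $n-\frac12$. See Table~\ref{tab}.

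\begin{table}[t]
\centering
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lllll}
\toprule
 & \cite{BBCJPY} & via \cite{SY} & Theorem~\ref{t-alg} & SETH bound\\
\midrule
best deviation vector   & $O(n)$ & $n-2+\omega$ & $n-1$   & $n-1$\\
strongly close solution & $O(n)$ & $n-1+\omega$ & $n-1/2$ & $n-1$\\
\bottomrule
\end{tabular}
\smallskip
\caption{Exponents of $|V|$ for randomized algorithms and fixed $n\geq4$.}
\label{tab}
\end{table}

Our algorithm borrows three ideas. It works with block Krylov sequences, as
Kaltofen and Villard~\cite{KV} do, and repeatedly halves the block size while
doubling the degree, as in Villard's recent division-free determinant
algorithm~\cite{Vi}. It uses the differentiation theorem of Baur and
Strassen~\cite{BS}. Finally, it uses the random-prefix method of Karp, Upfal
and Wigderson~\cite{KUW} from parallel search. To combine these we prove
Lemma~\ref{l-double}, which does the doubling step by a linear circuit, with no
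genericity assumption on the matrix. This lets us find {\it all} edges that lie
in a solution within the time bound for deciding whether a solution exists.

\section{The Proofs of Our Results}

We start with a standard transformation (see e.g.~\cite{BBCJPY}). Let
$V'=\{v'\mid v\in V\}$ be a copy of~$V$.

\begin{lemma}\label{l-tight}
In $O(|V|^{2.5}\log|V|)$ time one can compute a bipartite graph $B_G$ with
classes $V$ and $V'$ whose perfect matchings correspond to the optimal
solutions of $G$, such that a matching contains $vv'$ exactly when $v$ is
uncovered.
\end{lemma}

\begin{proof}
Take an edge $uv'$ of weight~1 for each arc $(u,v)$ and an edge $vv'$ of
weight~0 for each vertex~$v$. Perfect matchings correspond to cycle packings,
with weight equal to size. The algorithms of Gabow and Tarjan~\cite{GT} for the
assignment and shortest path problems give an optimal dual solution in the
stated time. Keep only the tight edges. By complementary slackness, the
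remaining perfect matchings are exactly those of maximum weight.\qed
\end{proof}

\subsection{The Limit of Approximation}

We use a theorem of Brandts, Wrochna and
\v{Z}ivn\'y~\cite[Theorem~1.2]{BWZ}, with their parameters $k=s=c$ and $g=c-1$.

\begin{lemma}[\cite{BWZ}]\label{l-setsat}
Fix $c\geq2$. Consider formulas whose variables range over $\{1,\ldots,c+1\}$
and whose clauses are disjunctions of $c$ literals of the form $\xi\neq a$,
counted with repetition. It is \NP-hard to distinguish the case where some
assignment falsifies at most one literal of each clause from the case where
every assignment falsifies all literals of some clause.
\end{lemma}

\noindent
{\bf Theorem~\ref{t-approx} (restated).}
{\it For width $c$, an optimal solution $\C$ with $d_1(\C)\leq\OPT+c-1$ can be
found in polynomial time. For every fixed $c\geq2$, it is \NP-hard to
distinguish $\OPT=\frac12$ from $\OPT=c-\frac12$, even if all targets are
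$\frac12$.}

\begin{proof}
We try the numbers $\delta=|x_p-j|$, for $p\in N$ and $0\leq j\leq|V_p|$, in
increasing order. For a given $\delta$, define the intervals
$$I_p=\{j\in\{0,\ldots,|V_p|\}\;:\;|x_p-j|\leq\delta\}.$$
We reject $\delta$ if some $I_p$ is empty. Otherwise we look for an optimal
solution that covers no vertex of $V_p$ whenever $I_p=\{0\}$, and all of $V_p$
whenever $I_p=\{|V_p|\}$. This is a perfect matching problem in a subgraph
of~$B_G$. The search succeeds for $\delta=\OPT$, so the first success gives a
solution $\C$ for some $\delta\leq\OPT$. For a constrained player,
$s_p(\C)\in I_p$. For any other player, $\max I_p\geq1$ and
$\min I_p\leq|V_p|-1$, so $s_p(\C)$ is within $c-1$ of~$I_p$. Hence
$d_1(\C)\leq\delta+c-1$.

For hardness, take a formula as in Lemma~\ref{l-setsat}, with $L$ occurrences
of literals. We construct a game as follows.
\begin{itemize}
\item[--] For each variable $\xi$, take a flower with cycles
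$C_{\xi,1},\ldots,C_{\xi,c+1}$ of length $L+1$.
\item[--] Each clause is a player. For each of its literals $\xi\neq a$, it
receives its own non-hub vertex of $C_{\xi,a}$.
\item[--] Every other vertex is a player on its own.
\end{itemize}
Adding an isolated vertex as a new player increases $n-2v(N)$ by~1. Adding a
disjoint $2$-cycle with two new players decreases it by~2. After polynomially
many additions we have $n=2v(N)$, so $x=(\frac12,\ldots,\frac12)$ is an
allocation.

Optimal solutions correspond to assignments, where choosing $C_{\xi,a}$ means
$\xi=a$. A player with one vertex always has deviation $\frac12$. A clause with
$j$ false literals has deviation $|j-\frac12|$. So $\OPT=\frac12$ in the first
case of Lemma~\ref{l-setsat}, and $\OPT=c-\frac12$ in the second.\qed
\end{proof}

\subsection{The Algorithm}

Fix $q\geq2$ and let $\kappa=\max\{q-1,\omega\}$. We will deduce
Theorem~\ref{t-alg} from the following result and from Lemma~\ref{l-oracle}
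below.

\begin{theorem}\label{t-epm}
For fixed $q\geq 2$, a randomized algorithm with error probability $O(1/m)$
solves {\sc $q$-Exact Perfect Matching} on bipartite graphs, and constructs the
matching if it exists, in $m^{\kappa+1/2+o(1)}$ time.
\end{theorem}

We need some terminology. The notation $\tO$ hides factors $m^{o(1)}$. We work
over a prime field $\F$ of size $\Theta(m^C)$. An event is {\it rare} if its
probability is at most $m^{O(1)}/|\F|$, with an exponent independent of~$C$.
The number of rare events that we meet is also $m^{O(1)}$, independently
of~$C$. So for a large enough constant $C=C(q)$, with probability $1-O(1/m)$
none of them occurs.

A {\it linear circuit} is a straight-line program of additions and
multiplications by stored constants. We use the standard quasi-linear
algorithms for polynomials and power series~\cite{GG}. Evaluation and
interpolation on a fixed grid, Taylor shifts, and multiplication by a known
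polynomial matrix are all done by linear circuits. For $b\times b$ matrices of
degree $O(d)$, the last of these has size $\tO(b^\omega d)$.

We expand rational functions of $z$ as Laurent series in $1/z$. The
{\it degree} of a series is its largest exponent. A series is known to
{\it precision} $L$ if its coefficients of $z^j$ are known for all $j\geq-L$.
A square polynomial matrix is {\it monic} if its leading coefficient is~$I$.
Polynomial row vectors are {\it reduced} if their leading coefficient vectors
are linearly independent. If the rows of a square matrix $Q$ are reduced, then
$Q^{-1}$ is a power series in $1/z$, which can be expanded by Newton iteration.

We use the following result on shifted approximant bases.

\begin{lemma}[\cite{GJV,JNV}]\label{l-basis}
Let $F$ be a polynomial matrix with $O(b)$ rows and columns, and let
$\lambda,\delta_1,\delta_2,\ldots$ be nonnegative integers of size $O(d)$. In
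$\tO(b^\omega d)$ operations one can deterministically compute a basis of the
module $\{f : fF\equiv0\bmod z^\lambda\}$ that is reduced after each column $j$
is multiplied by $z^{\max_i\delta_i-\delta_j}$. Call $f$ {\em small} if
$\deg f_j\leq\delta_j$ for all~$j$. Then every small vector of the module is an
$\F[z]$-combination of small basis vectors.
\end{lemma}

Let $T\in\F^{m\times m}$ and $Y\in\F^{m\times b}$. We call $(T,Y)$
{\it $d$-regular} if there is a nonzero $g\in\F[z]$ of degree less than $d$
such that the columns of $g(T)$ lie in the column space of
$K=[Y\;\;TY\;\cdots\;T^{d-1}Y]$.

\begin{lemma}\label{l-regular}
Let $bd>m$. For every $T$ and a uniformly random $Y$, the pair $(T,Y)$ is
$d$-regular with probability at least $1-2m/|\F|$.
\end{lemma}

\begin{proof}
First let the entries of $Y$ be indeterminates, and let $r\leq m$ be the rank
of~$K$. As $K$ has more than $m$ columns, Cramer's rule gives a nonzero kernel
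vector whose entries are polynomials in $Y$ of degree at most~$m$. Writing
$Y_j$ for the $j$-th column of $Y$, we obtain a relation
$$\sum_{j=1}^b g_j(T)Y_j=0,\qquad g_j\in\F[Y][z],\quad\deg_z g_j<d,$$
where, say, $g_1\neq0$. Let $e_a$ be the $a$-th unit vector. Differentiating
with respect to the entry $Y_{a1}$ gives
$$g_1(T)e_a=-\sum_{j=1}^b\frac{\partial g_j}{\partial Y_{a1}}(T)\,Y_j.$$
This holds for every $a$, so $[K\;\;g_1(T)]$ also has rank~$r$.

Now substitute random values for~$Y$. The rank of $[K\;\;g_1(T)]$ cannot
increase. By the Schwartz--Zippel lemma, with probability at least $1-2m/|\F|$
both $g_1$ and a nonzero $r\times r$ minor of $K$ remain nonzero. In that case
we may take $g=g_1$.\qed
\end{proof}

For $X,Y\in\F^{m\times b}$ and $E\in\F^{m\times m}$, let
$W=(zI-T)^{-1}=\sum_{i\geq0}T^iz^{-i-1}$ and
\begin{equation}\label{e-series}
H=X^\top WY,\qquad J_E=X^\top WEWY,\qquad\tau_E=\tr(WE).
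\end{equation}
The next lemma doubles the precision of these series without access to $T$, $X$
or~$Y$.

\begin{lemma}\label{l-double}
Let $b,d\leq2m$, let $(T,Y)$ and $(T^\top,X)$ be $d$-regular, and let
$E_0\in\F^{m\times m}$ be uniformly random. Given $H$, $J_{E_0}$ and
$\tau_{E_0}$ to precision $6d$, a randomized algorithm computes the following
in $\tO(b^\omega d)$ time, except in a rare event:
\begin{itemize}
\item[--] $H$ to precision $12d$, and
\item[--] a linear circuit that, for every $E$, maps $(J_E,\tau_E)$ at
precision $6d$ to $(J_E,\tau_E)$ at precision $12d$.
\end{itemize}
\end{lemma}

\begin{proof}
{\it Step 1: consequences of regularity.}
Let $g$ and $g'$ be the polynomials for $(T,Y)$ and $(T^\top,X)$, respectively.
For every $i\geq0$, the matrix $W(z^iI-T^i)$ is polynomial. Writing
$g(T)=\sum_{i<d}T^iYC_i$, and arguing symmetrically for $g'$, we therefore find
polynomial matrices $D_1,D_2,D_1',D_2'$ with
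\begin{equation}\label{e-g}
gW=D_1+WYD_2,\qquad g'W=D_1'+D_2'X^\top W.
\end{equation}
Dividing $z^d$ by $g$ with remainder shows that $T^dY=\sum_{i<d}T^iYC_i'$ for
some constant matrices~$C_i'$. Then $R_0=z^dI-\sum_{i<d}C_i'z^i$ is monic of
degree~$d$, and $WYR_0$ is polynomial. Hence $HR_0$ is polynomial.
Symmetrically, $Q_0H$ is polynomial for some monic $Q_0$ of degree~$d$. The
algorithm computes none of these objects.

\smallskip\noindent
{\it Step 2: denominators of $H$.}
Let ${\mathcal D}$ be the module of polynomial row vectors $f$ for which $fH$
is polynomial. Division by $Q_0$ shows that ${\mathcal D}$ is generated by its
elements of degree at most~$d$. Write $z^{2d}H=H^++H^-$, where $H^+$ is
polynomial and $H^-$ has negative degree. Note that $H^+$ is known. Consider
the pairs of polynomial row vectors $(f,h)$ with
\begin{equation}\label{e-pade}
fH^+\equiv h\bmod z^{2d},\qquad\deg f\leq d,\quad\deg h\leq d-1.
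\end{equation}
If $f\in{\mathcal D}$ and $\deg f\leq d$, then $(f,-fH^-)$
satisfies~\eqref{e-pade}. Conversely, let $(f,h)$ satisfy~\eqref{e-pade}, say
$fH^+-h=z^{2d}e$. Then $fH-e=z^{-2d}(h+fH^-)$ has degree less than~$-d$. So the
polynomial vector $(fH-e)R_0$ has negative degree and must be zero. It follows
that $f\in{\mathcal D}$ and $h=-fH^-$.

Apply Lemma~\ref{l-basis} to~\eqref{e-pade}, and let the rows of $Q$ be the
parts $f$ of the small basis vectors. By the above, they generate
${\mathcal D}$. The vectors $(f,zh)=f\cdot(I,\,-zH^-)$ are reduced and $zH^-$
has degree at most~0, so the rows of $Q$ are reduced too. As ${\mathcal D}$
contains the rows of $Q_0$, there are exactly $b$ of them.

By transposing, we also compute a $b\times b$ matrix $R$ of degree at most $d$
whose columns are reduced and generate all polynomial columns $f$ for which
$Hf$ is polynomial. Both $Q^{-1}$ and $R^{-1}$ are power series in $1/z$. The
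input determines the polynomials $QH$ and $HR$, so we can expand $H=Q^{-1}(QH)$
to precision $12d$.

\smallskip\noindent
{\it Step 3: a B\'ezout identity.}
Suppose $D$ is a common right divisor of $HR$ and $R$. Then $RD^{-1}$ and
$HRD^{-1}$ are polynomial, so $D^{-1}$ is polynomial by the choice of~$R$.
Hence $HR$ and $R$ are right coprime, and there are polynomial matrices $U,U'$
with
\begin{equation}\label{e-bezout}
U(HR)+U'R=I,\qquad\mbox{or equivalently}\qquad U'=R^{-1}-UH.
\end{equation}
Subtracting a left multiple of $Q_0$ from $U$ keeps $R^{-1}-UH$ polynomial. So
there is a solution in which $U$, and then also $U'$, has degree at most~$d$.

To compute one, apply Lemma~\ref{l-basis} to
$f_1(HR)+f_2R\equiv f_3\bmod z^{2d+1}$, with degree bounds $d$, $d$ and~$0$ for
the three blocks. For small vectors this congruence is an equality. The rows of
$(U,U',I)$ are polynomial combinations of small basis vectors. Setting $z=0$
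shows that the constant parts $f_3$ of these basis vectors span $\F^b$.
Gaussian elimination on these parts now gives a solution of~\eqref{e-bezout} of
degree at most~$d$.

\smallskip\noindent
{\it Step 4: a scalar denominator of low degree.}
Let
$$\Delta_E=\bigl(QJ_ER,\;\;\tau_E-\tr(UJ_ER)\bigr).$$
This is a list of $b^2+1$ rational functions that depends linearly on~$E$. We
claim that $gg'\Delta_E$ is polynomial for every~$E$.

By~\eqref{e-g}, both $gQX^\top W$ and $g'WYR$ are polynomial, which proves the
claim for $QJ_ER$. The last entry of $\Delta_E$ equals $\tr(ZE)$, where
$Z=(I-WYRUX^\top)W$. By~\eqref{e-bezout} we have $I-RUH=RU'$, so~\eqref{e-g}
gives
$$gZ=(I-WYRUX^\top)(D_1+WYD_2)=D_1+WYR\,(U'D_2-UX^\top D_1).$$
Hence $gg'Z$ is polynomial, and the claim follows.

Let $\sigma$ be the monic least common denominator of all entries of
all~$\Delta_E$. By the claim, $\deg\sigma<2d$. Let $\ell$ be a uniformly random
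linear form in $b^2+1$ variables. For each root $\zeta$ of $\sigma$ in the
algebraic closure of $\F$, the value of the polynomial
$\sigma\cdot\ell(\Delta_{E_0})$ at $\zeta$ is a bilinear form in $(\ell,E_0)$.
Here we use that $Q,R,U$ do not depend on~$E_0$. This form is nonzero by the
minimality of~$\sigma$. So, except with probability at most $4d/|\F|$, the
denominator of $\ell(\Delta_{E_0})$ is exactly~$\sigma$. We know this series to
precision~$4d$, which suffices to find $\sigma$ by scalar Pad\'e approximation.

\smallskip\noindent
{\it Step 5: the circuit.}
Given $(J_E,\tau_E)$ at precision $6d$, the circuit computes $\Delta_E$ to
precision $4d$, and from it the whole polynomial $\sigma\Delta_E$. It
multiplies by $1/\sigma$ to get $\Delta_E$ to precision $14d$, and then by
$Q^{-1}$ and $R^{-1}$ to get $J_E$ to precision $14d$. Finally it adds
$\tr(UJ_ER)$ to the last entry of $\Delta_E$, which gives $\tau_E$ to
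precision~$12d$. Each product has one factor that does not depend on $E$, and
needs only $O(d)$ of its terms. So the circuit is linear, and it is built in
$\tO(b^\omega d)$ time.\qed
\end{proof}

\begin{lemma}\label{l-traces}
Let $T(u)$ be an $m\times m$ matrix of polynomials of total degree at most~$1$
in $u=(u_1,\ldots,u_{q-2})$. In $\tO(m^\kappa)$ time one can build a linear
circuit that, except in a rare event, maps every $E\in\F^{m\times m}$ to the
coefficients of the polynomials $\tr(T(u)^iE)$, $0\leq i\leq m$.
\end{lemma}

\begin{proof}
After padding $T$ and $E$ with zeros, we may assume that $m$ is a power of~2.
Choose $X,Y,E_0\in\F^{m\times m}$ independently and uniformly. For
$b=m,m/2,\ldots,1$, let $d=2m/b$ and form the series~\eqref{e-series} from
$T(u)$ and the first $b$ columns of $X$ and~$Y$. Their coefficients of $z^{-j}$
are polynomials in $u$ of degree less than~$j$. At stage $b$ we maintain $H$ to
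precision $6d$, together with a linear circuit that maps $E$ to $(J_E,\tau_E)$
at precision~$6d$. For $b=m$ this takes $O(1)$ matrix products, and for $b=1$
the circuit gives the required traces.

We pass from $b$ to $b/2$ as follows. Evaluate the current series at all points
$u\in\{0,\ldots,12d-1\}^{q-2}$ (a single point if $q=2$). These points do not
depend on any random choice. So by Lemma~\ref{l-regular}, except in a rare
event, both regularity conditions hold at all of them. Running the current
circuit on $E_0$ supplies the remaining input of Lemma~\ref{l-double}, which we
apply at every point. The coefficients up to precision $12d$ have degree less
than $12d$ in $u$, so we recover them by interpolation. We then keep the
top-left $(b/2)\times(b/2)$ blocks of $H$ and~$J_E$.

All operations on $(J_E,\tau_E)$ are linear, and we append them to the circuit.
The new work in this stage is
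$$\tO(d^{q-2}\cdot b^\omega d)=\tO(m^{q-1}b^{\,\omega-q+1})
\leq\tO(m^\kappa),$$
and there are $\log_2m$ stages.\qed
\end{proof}

\begin{lemma}\label{l-oracle}
For an instance of {\sc $q$-Exact Perfect Matching}, one can compute the
following in $\tO(m^\kappa)$ time, except in a rare event:
\begin{itemize}
\item[(a)] the colour vectors of all perfect matchings, and
\item[(b)] the set of all edges that lie in a perfect matching with colour
vector~$k$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M_p$ be the $m\times m$ matrix with an independent random entry for each
edge of colour $p$, and zeros elsewhere. Let $M(y)=\sum_{p=1}^qy_pM_p$. As a
polynomial in the random entries, the coefficient of $y^k$ in $\det M(y)$ has
one monomial for each perfect matching with colour vector~$k$. For an edge $ij$
of colour $p$, the coefficient of $y^k$ in $y_p\cdot(\adj M(y))_{ji}$ has one
monomial for each such matching that contains~$ij$. By the Schwartz--Zippel
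lemma, it is rare for any of these nonzero polynomials to vanish. So it
suffices to compute all coefficients of $\det M(y)$ and at most $q$ matrix
coefficients of $\adj M(y)$. Both are homogeneous, so we may set $y_q=1$.

Let $S=M(1,\ldots,1)$. If $S$ is singular, we report that there is no perfect
matching, which is wrong only in a rare event. Otherwise let
$$T(u)=S^{-1}(u_1M_1+\cdots+u_{q-2}M_{q-2}+M_{q-1}).$$
The substitution $y=(1-zu_1,\ldots,1-zu_{q-2},1-z,1)$ gives $M=S(I-zT(u))$. It
maps distinct monomials in $1-y_1,\ldots,1-y_{q-1}$ to distinct monomials in
$z,u$. So for polynomials of degree at most $m$ it can be undone by relabelling
coefficients and applying Taylor shifts. This is a linear circuit of size
$\tO(m^{q-1})$. As power series in $z$, modulo $z^{m+1}$,
\begin{align}
\det M&=\det S\cdot\exp\Bigl(-\sum_{i=1}^m\tr(T(u)^i)\,z^i/i\Bigr),
\label{e-det}\\
\tr((\adj M)E)&=\det M\cdot\sum_{i=0}^m\tr(T(u)^iS^{-1}E)\,z^i.\label{e-adj}
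\end{align}
Both left-hand sides have degree at most $m$ in $z$ and in each~$u_j$.

For (a), run the circuit of Lemma~\ref{l-traces} on $E=I$,
evaluate~\eqref{e-det} at every $u\in\{0,\ldots,m\}^{q-2}$, interpolate, and
undo the substitution.

For (b), let $\Gamma$ be a required matrix coefficient of $\adj M(y)$. As
$\det M$ is now known, the same steps applied to~\eqref{e-adj} give a linear
circuit of size $\tO(m^\kappa)$ for the linear form $E\mapsto\tr(\Gamma E)$. By
the theorem of Baur and Strassen~\cite{BS}, all first partial derivatives of a
function computed by a circuit can be computed in time linear in the size of
the circuit. Here these derivatives are the entries of~$\Gamma$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{t-epm}]
Call a perfect matching with colour vector $k$ {\it exact}. We use
Lemma~\ref{l-oracle} repeatedly, each time with new random choices, and analyse
the algorithm assuming that all its answers are correct. We first check that an
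exact matching exists. We then work in rounds, following~\cite{KUW}.

A round starts by deleting all edges that lie in no exact matching, using
Lemma~\ref{l-oracle}(b). Call a vertex of the first class {\it open} if its
remaining edges have at least two colours. If no vertex is open, then all
perfect matchings have the same colour vector. We find one in $O(m^{2.5})$ time
and stop.

Otherwise, let $\Omega$ be the set of pairs $(i,p)$ such that $i$ is open and
has an edge of colour~$p$, and let $h=|\Omega|\leq qm$. To {\it impose} $(i,p)$
is to delete all edges at $i$ whose colour is not~$p$. A set $P\subseteq\Omega$
is {\it feasible} if an exact matching remains after imposing all its pairs.
Note that $\Omega$ itself is infeasible. Order $\Omega$ uniformly at random.
Find the longest feasible prefix by binary search with
Lemma~\ref{l-oracle}(a), and impose it. This ends the round, which takes
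$\tO(m^\kappa)$ time.

For a feasible set $P$, let $D(P)$ be the set of pairs whose addition makes $P$
infeasible. If we impose $P$, then no pair of $P\cup D(P)$ belongs to $\Omega$
in the next round, and no new pair enters~$\Omega$. Call the round {\it good}
if $|P|+|D(P)|\geq\sqrt h/2$.

Given that the first $j$ pairs form a feasible set $P$, the longest feasible
prefix ends there with probability $|D(P)|/(h-j)$. If ending there is possible
and makes the round not good, then $j+1\leq j+|D(P)|<\sqrt h/2$. This leaves
fewer than $\sqrt h/2$ values of~$j$, and each contributes a probability of at
most $(\sqrt h/2)/(h/2)=1/\sqrt h$. So every round is good with probability at
least $\frac12$, whatever happened before.

A good round decreases $\sqrt h$ by at least $\frac14$, so there are at most
$4\sqrt{qm}$ good rounds. We abort after $\lceil16\sqrt{qm}\rceil+1$ rounds. By
the Chernoff bound, this happens with probability exponentially small
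in~$\sqrt m$.\qed
\end{proof}

\noindent
{\bf Theorem~\ref{t-alg} (restated).}
{\it Fix $n$. With error probability $O(1/|V|)$, a strongly close optimal
solution can be found in $|V|^{n-1/2+o(1)}$ time if $n\geq4$, and in
$|V|^{\omega+1/2+o(1)}$ time if $n\in\{2,3\}$. If $n\geq4$, its deviation
vector can be found in $|V|^{n-1+o(1)}$ time.}

\begin{proof}
Take the graph $B_G$ of Lemma~\ref{l-tight}, and let $m=|V|$ and $q=n$. Give
colour $p$ to each edge $vv'$ with $v\in V_p$ and $p<n$, and colour $n$ to all
other edges. A perfect matching with colour vector $k$ corresponds to an
optimal solution $\C$ with
$$s_p(\C)=|V_p|-k_p\quad(p<n),\qquad s_n(\C)=v(N)-\sum_{p<n}s_p(\C).$$
List the $O(m^{n-1})$ colour vectors by Lemma~\ref{l-oracle}(a), and select one
whose deviation vector is lexicographically smallest. Then construct a matching
with this colour vector by Theorem~\ref{t-epm}. The bounds follow, as
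$\kappa=n-1$ for $n\geq4$ (even with $\omega=3$) and $\kappa=\omega$ for
$n\leq3$.\qed
\end{proof}

\subsection{The Lower Bound}

In {\sc Subset Sum} we are given positive integers $w_1,\ldots,w_r\leq t$ and
ask whether some of them sum to~$t$. We use the following result of Abboud,
Bringmann, Hermelin and Shabtay. It is proved by a reduction from
{\sc $k$-Sat}, so under our version of SETH it also covers randomized
algorithms.

\begin{lemma}[\cite{ABHS}]\label{l-sum}
Under SETH, for every $\varepsilon>0$ there is a $\delta>0$ such that
{\sc Subset Sum} cannot be solved in $O(t^{1-\varepsilon}2^{\delta r})$ time.
\end{lemma}

\noindent
{\bf Theorem~\ref{t-seth} (restated).}
{\it Fix $n\geq3$ and $\varepsilon>0$. Under SETH, no randomized algorithm
decides in $O(|V|^{n-1-\varepsilon})$ time whether $\OPT=0$ in a game with $n$
players, even if $|A|=O(|V|)$.}

\begin{proof}
We may assume that $\varepsilon<1$. Take an instance of {\sc Subset Sum} and
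let $\beta=\lfloor t^{1/(n-1)}\rfloor+1$. Write
$w_i=\sum_{p<n}w_{i,p}\beta^{p-1}$ with digits $0\leq w_{i,p}<\beta$. Let
${\mathcal X}$ be the set of vectors
$(x_1,\ldots,x_{n-1})\in\{0,\ldots,r\beta-1\}^{n-1}$ with
$\sum_{p<n}x_p\beta^{p-1}=t$. A set of items sums to $t$ exactly when its digit
vectors sum to a member of~${\mathcal X}$. In such a member, each $x_p$ is
determined modulo $\beta$ by the earlier entries, and $x_{n-1}$ is determined
completely. So $|{\mathcal X}|\leq r^{n-2}$, and ${\mathcal X}$ can be listed
in polynomial time.

We construct a game as follows.
\begin{itemize}
\item[--] For each item $i$, take a flower with two cycles of length
$n\beta+1$.
\item[--] Each player $p<n$ receives $w_{i,p}$ non-hub vertices of the first
cycle of flower~$i$. All other vertices of the flower go to player~$n$.
\item[--] Each player also receives one isolated vertex.
\end{itemize}
Then $|V|$ and $|A|$ are both $\Theta(r\beta)$. Optimal solutions correspond to
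sets of items, namely those for which the first cycle is used, and
$(s_1(\C),\ldots,s_{n-1}(\C))$ is the sum of their digit vectors. Extend each
member of ${\mathcal X}$ to an allocation by setting $x_n=v(N)-\sum_{p<n}x_p$.
The {\sc Subset Sum} instance has a solution if and only if $\OPT=0$ for one of
these targets.

Suppose an algorithm as in the statement exists. Running it $O(\log(r+1))$
times for each target, to reduce the error, solves {\sc Subset Sum} in time
$$r^{O(1)}\beta^{\,n-1-\varepsilon}
=O\bigl(r^{O(1)}\,t^{\,1-\varepsilon/(n-1)}\bigr).$$
This contradicts Lemma~\ref{l-sum}.\qed
\end{proof}

\section{Conclusions}

We showed that, unless ${\sf P}=\NP$, the best additive error achievable in
polynomial time for games of width $c$ is $c-1$. For fixed $n\geq4$ and
randomized algorithms, we showed that under SETH the best deviation vector has
exponent exactly $n-1$, and we found a strongly close solution within a factor
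$|V|^{1/2+o(1)}$ of this bound. That factor is the number of rounds in the
proof of Theorem~\ref{t-epm}, and our bound on it uses no special property of
matchings.

\medskip\noindent
{\bf Open Problem 1.}
{\it For fixed $n\geq4$, can a strongly close optimal solution be found in
$|V|^{n-1+o(1)}$ time?}

\begin{thebibliography}{99}

\bibitem{ABHS} Abboud, A., Bringmann, K., Hermelin, D., Shabtay, D.:
SETH-based lower bounds for Subset Sum and Bicriteria Path.
ACM Trans. Algorithms 18 (2022)

\bibitem{BS} Baur, W., Strassen, V.: The complexity of partial derivatives.
Theor. Comput. Sci. 22 (1983)

\bibitem{BBCJPY} Benedek, M., Bir\'o, P., Cs\'aji, G., Johnson, M.,
Paulusma, D., Ye, X.: Computing balanced solutions for large international
kidney exchange schemes when cycle length is unbounded. arXiv:2312.16653

\bibitem{BBKPP} Benedek, M., Bir\'o, P., Kern, W., P\'alv\"olgyi, D.,
Paulusma, D.: Partitioned matching games for international kidney exchange.
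arXiv:2301.13181

\bibitem{BWZ} Brandts, A., Wrochna, M., \v{Z}ivn\'y, S.: The complexity of
promise SAT on non-Boolean domains. ACM Trans. Comput. Theory 13 (2021).
arXiv:1911.09065

\bibitem{Du} Du, Y.: Bipartite exact matching in P. arXiv:2604.01571

\bibitem{GT} Gabow, H.N., Tarjan, R.E.: Faster scaling algorithms for network
problems. SIAM J. Comput. 18 (1989)

\bibitem{GG} von zur Gathen, J., Gerhard, J.: Modern Computer Algebra, 3rd edn.
Cambridge University Press (2013)

\bibitem{GJV} Giorgi, P., Jeannerod, C.-P., Villard, G.: On the complexity of
polynomial matrix computations. Proc. ISSAC 2003

\bibitem{JNV} Jeannerod, C.-P., Neiger, V., Villard, G.: Fast computation of
approximant bases in canonical form. J. Symb. Comput. 98 (2020)

\bibitem{KV} Kaltofen, E., Villard, G.: On the complexity of computing
determinants. Comput. Complex. 13 (2004)

\bibitem{KUW} Karp, R.M., Upfal, E., Wigderson, A.: The complexity of parallel
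search. J. Comput. Syst. Sci. 36 (1988)

\bibitem{MVV} Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy
as matrix inversion. Combinatorica 7 (1987)

\bibitem{PY} Papadimitriou, C.H., Yannakakis, M.: The complexity of restricted
spanning tree problems. J. ACM 29 (1982)

\bibitem{SY} Sato, R., Yamaguchi, Y.: Exact matching in matrix multiplication
time. arXiv:2508.04081

\bibitem{Vi} Villard, G.: On computing the determinant over a ring.
arXiv:2611.07786

\end{thebibliography}
\end{document}
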